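\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{On the exact trade-off between inertia, relaxation and relative error in the hybrid proximal extragradient method for convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much inertia the under-relaxed hybrid proximal extragradient (HPE) method of Alves and Marcavillaca tolerates when it minimizes a convex function using $\varepsilon$-subgradients and slowly varying stepsizes. With inertia $\alpha$, relative error $\sigma$ and relaxation $\tau$, the method converges on every solvable convex problem if and only if an explicit quadratic polynomial is positive on $[0,4]$. For $\tau=1$ the condition is $\sigma(1+2\alpha)<1$. Beyond the threshold, the method can diverge on a multiple of $\norm{\cdot}^2$ in the plane. Below it, with constant parameters, the pointwise rate improves from $\mathcal O(1/\sqrt k)$ to $\mathcal O(1/k)$. The threshold remains exact for the $\varepsilon$-enlargement of the subdifferential if $\tau=1$, $\alpha\le 1/2$ or $\sigma\ge 4/5$, but not in general.
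\end{abstract}

\section*{Introduction}

Alves and Marcavillaca \cite{AM} showed that the HPE method of Solodov and Svaiter \cite{SS} can combine any inertia $\alpha<1$ with any relative error $\sigma<1$, provided that its extragradient step is shortened by a suitable factor $\tau$. Their condition on $(\alpha,\sigma,\tau)$ covers all maximal monotone operators, and it requires $\tau\to0$ as $\alpha\to1$ even if the subproblems are solved exactly. For subdifferentials, however, the exact inertial proximal point method needs no relaxation for any $\alpha<1$ \cite{Alv}.

This leaves a question between the two results. \emph{In convex minimization, how much inertia does a relative error cost, and does under-relaxation buy it back?}

We answer it by computing the critical inertia $\alpha^*(\sigma,\tau)$. Without relaxation, errors up to $\sigma=1/3$ cost nothing, and beyond that the critical inertia is $(1-\sigma)/(2\sigma)$. A suitable relaxation raises $1/3$ to $1/2$. On the other hand, under-relaxation is not always safe: lowering $\tau$ can turn a convergent method into a divergent one.

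\medskip\noindent
Section \ref{sec:pre} sets up the problem and compares the results with earlier work. Section \ref{sec:main} contains Theorems \ref{th:conv} (convergence), \ref{th:div} (sharpness) and \ref{th:rate} (iteration-complexity). Section \ref{sec:enl} treats $\varepsilon$-enlargements, and Section \ref{sec:cr} records what remains open.

\section{Preliminaries, earlier work and notation}\label{sec:pre}

\subsection{Problem statement}

Throughout, $\HH$ is a real Hilbert space and $f:\HH\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We assume that
\begin{equation}\label{eq:prob}
 f_*:=\min_{z\in\HH}f(z)
\end{equation}
is attained, and we put $T:=\partial f$. There are two standard ways to relax the inclusion $v\in T(z)$:
\begin{align*}
 \partial_\varepsilon f(z)&:=\{v\mid f(z')\ge f(z)+\inner{v}{z'-z}-\varepsilon\ \ \forall z'\in\HH\},\\
 T^\varepsilon(z)&:=\{v\mid \inner{z-z'}{v-v'}\ge-\varepsilon\ \ \forall z'\in\HH,\ v'\in T(z')\}.
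\end{align*}
Both sets equal $T(z)$ for $\varepsilon=0$. In general $\partial_\varepsilon f(z)\subset T^\varepsilon(z)$, and the inclusion may be strict \cite{BIS,MLT}.

\subsection{The inertial under-relaxed HPE method of Alves and Marcavillaca}

The following is Algorithm 1 of \cite{AM}, applied to $T=\partial f$.

\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1. Inertial under-relaxed HPE method for \eqref{eq:prob}}

\smallskip
\textbf{Input:} $z_0=z_{-1}\in\HH$, $\sigma\in[0,1[$ and $\tau\in\,]0,1]$. For $k=1,2,\dots$:
\begin{itemize}
\item[\textbf{1:}] With $\alpha_{k-1}\in[0,1[$, set $w_{k-1}:=z_{k-1}+\alpha_{k-1}(z_{k-1}-z_{k-2})$.
\item[\textbf{2:}] With $\lambda_k>0$, take any $\tilde z_k\in\HH$, $\varepsilon_k\ge0$ and $v_k\in T^{\varepsilon_k}(\tilde z_k)$ satisfying
\begin{equation}\label{eq:err}
 \norm{\lambda_kv_k+\tilde z_k-w_{k-1}}^2+2\lambda_k\varepsilon_k\le\sigma^2\norm{\tilde z_k-w_{k-1}}^2.
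\end{equation}
\item[\textbf{3:}] Set $z_k:=w_{k-1}-\tau\lambda_kv_k$.
\end{itemize}
\end{minipage}}
\medskip

A \emph{run} is any family of sequences obeying these rules. It is a \emph{subgradient run} if $v_k\in\partial_{\varepsilon_k}f(\tilde z_k)$ for all $k$. In particular, every run with $\varepsilon_k\equiv0$ is a subgradient run.

The analysis in \cite[Theorems 2.5 and 2.7]{AM} gives weak convergence and an $\mathcal O(1/\sqrt k)$ pointwise rate when $\inf_k\lambda_k>0$, the sequence $\{\alpha_k\}$ is nondecreasing and bounded by $\alpha<1$, and
\begin{equation}\label{eq:q}
 q(\alpha):=\Big(\frac{2}{(1+\sigma)\tau}-1\Big)(1-\alpha)^2-\alpha(1+\alpha)>0.
\end{equation}
We shall use two facts from that paper which do not depend on \eqref{eq:q}. Item (a) below follows from \cite[Theorem 2.4]{AM}, and item (b) combines \cite[Lemmas 2.2, A.1(a) and A.4(a)]{AM}.

\begin{proposition}[Alves and Marcavillaca]\label{pr:AM}
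Consider a run with $\bar\alpha:=\sup_k\alpha_k<1$ and $E:=\sum_{k\ge1}\norm{z_k-z_{k-1}}^2<\infty$.
\begin{itemize}
\item[\emph{(a)}] If $\inf_k\lambda_k>0$, then $\{z_k\}$ converges weakly to a minimizer of $f$.
\item[\emph{(b)}] For every minimizer $z^*$,
\[
 2\tau\sum_{k\ge1}\lambda_k\big(\varepsilon_k+\inner{v_k}{\tilde z_k-z^*}\big)\le\norm{z_0-z^*}^2+\frac{2E}{1-\bar\alpha}.
\]
\end{itemize}
\end{proposition}

\subsection{Other inertial and relative-error methods}

For exact unrelaxed steps, \eqref{eq:q} is the bound $\alpha<1/3$ of Alvarez and Attouch \cite{AA}. Sufficient conditions for related methods with monotone operators appear in \cite{AEGM,AC1,BC}. The larger inertia available in convex minimization was studied, for exact proximal steps, by Alvarez \cite{Alv} and by Attouch and Cabot \cite{AC2}.

The accelerated relative-error methods of Monteiro and Svaiter \cite{MS}, Bello-Cruz, Gon\c calves and Krislock \cite{BGK}, and Barr\'e, Taylor and Bach \cite{BTB} attain $\mathcal O(1/k^2)$ rates in function values. Their extrapolation rules use both $\tilde z_k$ and $v_k$ and differ from Step 1, so those results do not decide when Algorithm 1 converges.

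Our tools come from absolute stability theory: the multipliers of Zames and Falb \cite{ZF} and the Kalman--Yakubovich--Popov lemma \cite{Ran}. Lessard, Recht and Packard \cite{LRP} applied this theory to optimization algorithms, including gradient methods with relative noise, and Gannot \cite{Gan} analyzed inexact gradient methods in the frequency domain. Such tests are in general only sufficient. Stability on quadratics is in general only necessary, as the heavy-ball counterexample in \cite{LRP} shows. The new step here is Lemma \ref{lm:mult}, which constructs a multiplier closing this gap for every $(\alpha,\sigma,\tau)$.

\subsection{Summary of the contributions}

\begin{itemize}
\item[(i)] A necessary and sufficient condition on $(\alpha,\sigma,\tau)$ for the convergence of all subgradient runs with slowly varying stepsizes. It is strictly weaker than \eqref{eq:q} for every $(\sigma,\tau)$. We know of no earlier exact condition for this method with $\sigma>0$ on convex functions.
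\item[(ii)] In the whole convergence region, and for constant parameters, an $\mathcal O(1/k)$ last-iterate rate in function values and pointwise rates $\mathcal O(1/k)$ and $\mathcal O(1/k^2)$ for the two residuals.
\item[(iii)] The same necessary and sufficient condition for all runs when $\tau=1$, $\alpha\le1/2$ or $\sigma\ge4/5$, and an example showing that some restriction of this kind is needed.
\end{itemize}

\section{The exact convergence region}\label{sec:main}

Fix $\sigma\in[0,1[$ and $\tau\in\,]0,1]$, and put
\[
 \kappa:=1-\sigma^2,\qquad t:=\kappa\tau\in\,]0,1].
\]
For $\alpha\in[0,1]$ define
\begin{equation}\label{eq:Q}
 Q_\alpha(s):=\alpha(1-\tau)s^2+\big[(1-\tau)(1-\alpha)^2-\tau(1-t)\alpha(1+\alpha)\big]s+\tau t.
\end{equation}
The \emph{critical inertia} is
\[
 \alpha^*=\alpha^*(\sigma,\tau):=\max\{\alpha\in[0,1]\mid Q_\alpha\ge0\text{ on }[0,4]\}.
\]
It is well defined and positive because $Q_0>0$ on $[0,4]$.

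\medskip\noindent
\textbf{Assumption (B):} $\alpha_k\to\alpha\in[0,1[$, $\ 0<\underline\lambda\le\lambda_k\le\overline\lambda<\infty$ for all $k$, and $\lambda_{k+1}/\lambda_k\to1$.

\medskip
Under this assumption we prove convergence for $\alpha<\alpha^*$ and construct divergent runs for $\alpha>\alpha^*$. The two proofs use different representations of $Q_\alpha$. For $\alpha\in[0,1[$, $x\in\C$ and $s\in[0,4]$, let
\begin{gather*}
 P(x):=(1+\alpha)x-\alpha x^2,\qquad G(x):=(1-t)(1-x)+\frac{t}{1-\alpha x},\qquad \Delta(s):=(1-\alpha)^2+\alpha s,\\
 X(s):=1-\frac t2-\frac{t\alpha(1+\alpha)}{2\Delta(s)},\qquad Y(s):=\frac t2+\frac{t\alpha(1-\alpha)}{2\Delta(s)}.
\end{gather*}
Observe that $1-P(x)=(1-x)(1-\alpha x)$ and
\begin{equation}\label{eq:XY}
 X+Y=1-\frac{t\alpha^2}{\Delta},\qquad X-Y=1-t-\frac{t\alpha}{\Delta}.
\end{equation}

\begin{lemma}\label{lm:id}
Let $\alpha\in[0,1[$, $|x|=1$ and $s:=|1-x|^2$. Then $|P(x)|\ge1$,
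\begin{align}
 Q_\alpha(s)&=|1-(1-\tau)P(x)|^2-\sigma^2\tau^2|P(x)|^2,\label{eq:QP}\\
 G(x)&=X(s)(1-x)+Y(s)(1+x),\label{eq:G}
\end{align}
and, if $s>0$,
\begin{equation}\label{eq:R}
 R(s):=X(s)^2+\frac{4-s}{s}Y(s)^2=1-t+\frac{t^2-t(1-t)\alpha(1+\alpha)s}{s\Delta(s)}=\sigma^2+\frac{\kappa Q_\alpha(s)}{s\Delta(s)}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\re x=1-s/2$, we have
\[
 |1-\alpha x|^2=\Delta(s),\qquad |P(x)|^2=1+\alpha(1+\alpha)s,\qquad 2\re(1-P(x))=s\,[\Delta(s)-\alpha(1+\alpha)].
\]
Expanding the right side of \eqref{eq:QP} with these formulas gives \eqref{eq:Q}. Identity \eqref{eq:G} follows from \eqref{eq:XY} and $(1-\alpha x)^{-1}=1+\alpha(x-\alpha)/\Delta(s)$.

The numbers $1-x$ and $1+x$ are orthogonal in $\C=\R^2$, and $|1+x|^2=4-s$. Hence $sR(s)=|G(x)|^2$. The definition of $G$ gives
\[
 |G(x)|^2=(1-t)^2s+\frac{t^2+2t(1-t)\re(1-P(x))}{\Delta(s)},
\]
which proves the middle formula in \eqref{eq:R}. The last one follows from $1-t-\sigma^2=\kappa(1-\tau)$.
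\end{proof}

\begin{proposition}[the critical inertia]\label{pr:shape}
Let $\alpha\in[0,1[$.
\begin{itemize}
\item[\emph{(a)}] $\alpha<\alpha^*$ if and only if $Q_\alpha>0$ on $[0,4]$, that is, if and only if
\[
 \tau(1-t)\alpha(1+\alpha)-(1-\tau)(1-\alpha)^2<
 \begin{cases}
 2\tau\sqrt{\kappa\alpha(1-\tau)}&\text{if }\kappa\tau^2\le16\alpha(1-\tau),\\
 4\alpha(1-\tau)+\kappa\tau^2/4&\text{otherwise.}
 \end{cases}
\]
\item[\emph{(b)}] For $\tau=1$, this condition is $\sigma(1+2\alpha)<1$.
\item[\emph{(c)}] If $t\le4/5$, then $\alpha^*=1$ exactly when $\sigma^2\le t(1-t)$. If $t\ge4/5$, then $\alpha^*=1$ exactly when $\sigma\le1-3t/4$. Some $\tau$ gives $\alpha^*(\sigma,\tau)=1$ if and only if $\sigma\le1/2$.
\item[\emph{(d)}] If $q(\alpha)\ge0$, then $\alpha<\alpha^*$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $t=1$, then $\tau=1$ and $Q_\alpha\equiv1$. Otherwise, let $0<\alpha<\alpha^*$ and $r:=\sqrt{\alpha/\alpha^*}$. For $s\in\,]0,4]$,
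\[
 \frac{Q_\alpha(s)-Q_{\alpha^*}(rs)}{s}=(1-\tau)\big[(1-\alpha)^2-r(1-\alpha^*)^2\big]+\tau(1-t)\big[r\alpha^*(1+\alpha^*)-\alpha(1+\alpha)\big]>0.
\]
As $Q_\alpha(0)>0$, we get $Q_\alpha>0$ on $[0,4]$. The same holds for $\alpha=0$. Conversely, positivity on $[0,4]$ survives a small increase of $\alpha$, so it implies $\alpha<\alpha^*$. The explicit condition results from minimizing $Q_\alpha(s)/s$ over $]0,4]$.

(b) Here $Q_\alpha$ is affine and $Q_\alpha(4)=1-\sigma^2(1+2\alpha)^2$.

(c) Minimize $\kappa Q_1(s)/s^2=(t/s-1+t)^2+t(1-t)-\sigma^2$ over $]0,4]$. Both resulting conditions imply $\sigma\le1/2$. If $\sigma\le1/2$, take $\tau=1/(2\kappa)$, so that $t=1/2$.

(d) We may assume $\alpha>0$. Then $X$ is strictly increasing, and
\[
 X(0)=\sigma+\frac{t\,q(\alpha)}{2(1-\alpha)^2}\ge\sigma.
\]
Thus $R>\sigma^2$ on $]0,4]$, and the claim follows from \eqref{eq:R} and (a).
\end{proof}

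\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] The table compares the two bounds on the inertia, rounded to three decimals.
\[
\begin{array}{c|ccccc}
 (\sigma,\tau)&(1/3,1)&(1/2,1)&(1/2,2/3)&(0.9,1/2)&(0.99,1/2)\\\hline
 \text{bound from \eqref{eq:q}}&0.236&0.186&0.333&0.348&0.335\\
 \alpha^*(\sigma,\tau)&1&0.5&1&0.503&0.376
\end{array}
\]
\item[(ii)] The set of admissible $\tau$ can be disconnected. Take $\sigma=1/3$ and $\alpha=0.99$. Then $\alpha<\alpha^*$ for $\tau=1$ by (b), and for all small $\tau$ by (d). For $\tau=1/20$, however, $Q_\alpha(1/20)<-10^{-4}$.
\end{itemize}

The next two results supply the energy function used in the convergence proof.

\begin{lemma}[a multiplier for every subcritical inertia]\label{lm:mult}
If $0\le\alpha<\alpha^*$, there exist $b\in\,]0,1[$ and $m\in\,]0,1]$ such that
\begin{equation}\label{eq:mult}
 \Phi(x):=2m\re\frac{G(x)}{1-bx}-m^2\Big|\frac{1-x}{1-bx}\Big|^2>\sigma^2\qquad\text{whenever }|x|=1.
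\end{equation}
\end{lemma}

\begin{proof}
We shall find $X_0>Y_0>0$ and $\Sigma>\sigma$ such that $\Sigma^2\le X_0+Y_0$ and
\begin{equation}\label{eq:psi}
 \psi(s):=\big(2X_0X(s)-X_0^2-\Sigma^2\big)s+\big(2Y_0Y(s)-Y_0^2\big)(4-s)\ge0\qquad\forall s\in[0,4].
\end{equation}
To see that this suffices, set
\begin{equation}\label{eq:bm}
 b:=\frac{X_0-Y_0}{X_0+Y_0},\qquad m:=\frac{\Sigma^2}{X_0+Y_0},
\end{equation}
and $\Lambda:=X_0(1-x)+Y_0(1+x)=\Sigma^2(1-bx)/m$. By \eqref{eq:G}, at $s=|1-x|^2$ we have
\[
 \psi(s)=2\re\big(G(x)\overline\Lambda\big)-|\Lambda|^2-\Sigma^2s=\frac{|\Lambda|^2}{\Sigma^2}\big(\Phi(x)-\Sigma^2\big).
\]
Hence \eqref{eq:psi} implies \eqref{eq:mult}.

For any $X_0,Y_0\ge0$ the function $\psi$ is convex. Indeed, $s/\Delta(s)$ is concave, $1/\Delta(s)$ is convex, and $\psi$ differs by an affine function from
\[
 t\alpha\Big[-(1+\alpha)X_0\frac{s}{\Delta(s)}+(1-\alpha)Y_0\frac{4-s}{\Delta(s)}\Big].
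\]
We can therefore verify \eqref{eq:psi} by examining a single tangent line. Recall that $R>\sigma^2$ on $]0,4]$, by \eqref{eq:R} and Proposition \ref{pr:shape}(a).

\smallskip\noindent
\emph{Case 1: $R'(4)\le0$.} We have
\begin{equation}\label{eq:at4}
 X(4)=1-\frac{t(1+2\alpha)}{2(1+\alpha)}\in\,]0,1[,\qquad Y(4)=\frac{t(1+3\alpha)}{2(1+\alpha)^2}.
\end{equation}
Put
\[
 y_0:=\frac{8\alpha^2}{(1+\alpha)(1+3\alpha)}<1,\qquad y_1:=\frac{Y(4)}{X(4)}>0.
\]
Then $8X'(4)=y_0Y(4)$ and $4R'(4)=X(4)Y(4)(y_0-y_1)$, so $y_0\le y_1$. For any $y\in\,]0,1[$, the choice $\Sigma=X_0:=X(4)$, $Y_0:=yX(4)$ gives $\Sigma^2=R(4)>\sigma^2$, $\Sigma^2\le X_0+Y_0$ and
\begin{equation}\label{eq:tan4}
 \psi(4)=0,\qquad \psi'(4)=X(4)Y(4)\big[y_0-y(2-y/y_1)\big].
\end{equation}
Take $y:=\min\{y_1,\max\{y_0,4/5\}\}$. Since $y_0\le y\le y_1$, we obtain $\psi'(4)\le0$, and \eqref{eq:psi} follows.

\smallskip\noindent
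\emph{Case 2: $R'(4)>0$.} Then $\alpha>0$ and $t<1$, since otherwise $R$ is decreasing by \eqref{eq:R}. As $R(s)\to\infty$ when $s\downarrow0$, the minimum of $R$ is attained at some $s_0\in\,]0,4[$. Take
\[
 \Sigma:=\sqrt{R(s_0)}>\sigma,\qquad X_0:=X(s_0),\qquad Y_0:=Y(s_0)>0.
\]
The identity
\[
 \psi(s)=s\big(R(s)-\Sigma^2\big)-s\big(X(s)-X_0\big)^2-(4-s)\big(Y(s)-Y_0\big)^2
\]
shows that $\psi(s_0)=\psi'(s_0)=0$. It remains to check that $X_0>Y_0$ and $\Sigma^2\le X_0+Y_0$.

By \eqref{eq:R}, $s\Delta(s)(R(s)-\Sigma^2)$ is a polynomial of degree at most two with constant term $t^2$ and a double root at $s_0$. Thus
\[
 (1-t-\Sigma^2)s\Delta(s)-t(1-t)\alpha(1+\alpha)s+t^2=t^2(1-s/s_0)^2.
\]
Put $h:=t/[\alpha(1-t)s_0]>0$. Comparing coefficients yields
\begin{equation}\label{eq:h}
 1-\Sigma^2=t+\alpha h^2(1-t)^2,\qquad (1-t)(1-\alpha)^2h^2=t(1+\alpha-2h).
\end{equation}
In particular, $h<(1+\alpha)/2<1$ and $\Delta(s_0)=t(1+\alpha-h)/[(1-t)h^2]$. Let
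\[
 \gamma:=\frac{\alpha h^2}{1+\alpha-h}<h^2<1.
\]
From \eqref{eq:XY} and \eqref{eq:h} we now obtain
\begin{equation}\label{eq:X0Y0}
 X_0-Y_0=(1-t)(1-\gamma)>0,\qquad X_0+Y_0=1-\alpha\gamma(1-t)\ge1-\alpha h^2(1-t)=\frac{\Sigma^2}{1-t}.
\end{equation}
These are the two missing inequalities.
\end{proof}

Fix $\alpha<\alpha^*$ and a pair $(b,m)$ as in Lemma \ref{lm:mult}. The energy estimate will use $f$ only through the inequality
\begin{equation}\label{eq:desc}
 f\big(bz+(1-b)\tilde z_k\big)\le f(z)+(1-b)\Big(\inner{v_k}{\tilde z_k-z}+\frac{\varepsilon_k}{m}\Big)\qquad\forall z\in\dom f,\ k\ge1.
\end{equation}
Every subgradient run satisfies \eqref{eq:desc}, because $f$ is convex, $f(\tilde z_k)\le f(z)+\inner{v_k}{\tilde z_k-z}+\varepsilon_k$, and $m\le1$.

Let $z^*$ be the minimizer nearest to $z_0$, and let $d_0:=\norm{z_0-z^*}$. We evaluate $f$ along a moving average, which is needed only in the analysis:
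\[
 \bar z_0:=z^*,\qquad \bar z_k:=b\bar z_{k-1}+(1-b)\tilde z_k,\qquad F_k:=f(\bar z_k)-f_*.
\]
We also write
\begin{gather*}
 \delta_k:=z_k-z_{k-1},\qquad g_k:=z_k-\bar z_k,\qquad u_k:=\lambda_kv_k,\qquad p_k:=w_{k-1}-\tilde z_k,\\
 N_k:=\norm{\delta_{k-1}}^2+\norm{g_{k-1}}^2+\norm{u_k}^2+\norm{p_k}^2,\qquad \beta:=\frac{2m}{1-b}.
\end{gather*}
A real quadratic form in $n$ variables acts on $\HH^n$ by replacing products with inner products. This preserves inequalities between forms, since a positive semidefinite form is a sum of squares.

\begin{proposition}[energy inequality]\label{pr:energy}
There exist a positive definite quadratic form $V$ in two variables and a constant $c>0$, depending only on $(\alpha,\sigma,\tau,b,m)$, with the following property. For every run satisfying \eqref{eq:desc}, all $F_k$ are finite, and $V_k:=V(\delta_k,g_k)$ satisfies
\begin{equation}\label{eq:energy}
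 V_k-V_{k-1}+\beta\lambda_k(F_k-F_{k-1})\le-cN_k\qquad\text{whenever }|\alpha_{k-1}-\alpha|\le c.
\end{equation}
\end{proposition}

\begin{proof}
Consider the linear system with state $(\delta,g)$ and input $(u,p)$ given by
\begin{equation}\label{eq:sys}
 e:=g+\alpha\delta-p,\qquad \delta^+:=\alpha\delta-\tau u,\qquad g^+:=g+\delta^+-(1-b)e,
\end{equation}
together with the quadratic form
\[
 \mathcal S:=2m\inner{u}{e}+\sigma^2\norm{p}^2-\norm{u-p}^2.
\]
The state matrix is triangular, with eigenvalues $\alpha,b\in[0,1[$.

We check the hypothesis of Lemma \ref{lm:kyp}. Let all variables be complex scalars, with $(\delta,g)=x(\delta^+,g^+)$ and $|x|=1$. Then $\delta^+=-\tau u/(1-\alpha x)$. From $e=g+\delta^++\tau u-p$ and $(1-x)g=x[\delta^+-(1-b)e]$ we get
\[
 (1-bx)e=\delta^++(1-x)(\tau u-p).
\]
In terms of $r:=u-\kappa p$, we therefore have
\[
 \kappa e=\frac{(1-x)r-G(x)u}{1-bx},\qquad \kappa\big(\sigma^2|p|^2-|u-p|^2\big)=\sigma^2|u|^2-|r|^2.
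\]
Completing the square in $r$ gives
\[
 \kappa\mathcal S=-\Big|r-m\,\frac{1-\bar x}{1-b\bar x}\,u\Big|^2-\big(\Phi(x)-\sigma^2\big)|u|^2.
\]
By \eqref{eq:mult}, this is negative unless $u=p=0$.

Lemma \ref{lm:kyp} now provides a form $V$ such that $V(\delta^+,g^+)-V(\delta,g)+\mathcal S$ is negative definite in $(\delta,g,u,p)$. With zero input, $\mathcal S$ vanishes, $V$ decreases strictly at each nonzero state, and all trajectories tend to zero. Hence $V$ is positive definite. By continuity there is $c>0$ such that
\begin{equation}\label{eq:diss}
 V(\delta^+,g^+)-V(\delta,g)+\mathcal S\le-c\big(\norm\delta^2+\norm g^2+\norm u^2+\norm p^2\big),
\end{equation}
even when $\alpha$ in \eqref{eq:sys} is replaced by any number within distance $c$ of it.

Take $(\delta,g,u,p)=(\delta_{k-1},g_{k-1},u_k,p_k)$, with $\alpha_{k-1}$ in place of $\alpha$. Then $e=\tilde z_k-\bar z_{k-1}$ and $(\delta^+,g^+)=(\delta_k,g_k)$. Inequality \eqref{eq:desc} at $z=\bar z_{k-1}$ shows inductively that $F_k$ is finite. Together with \eqref{eq:err}, it also gives
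\[
 \beta\lambda_k(F_k-F_{k-1})\le2m\inner{u_k}{e}+2\lambda_k\varepsilon_k\le\mathcal S.
\]
Substituting this into \eqref{eq:diss} proves \eqref{eq:energy}.
\end{proof}

\begin{theorem}[weak convergence below the critical inertia]\label{th:conv}
Suppose that Assumption \emph{\textbf{(B)}} holds with $\alpha<\alpha^*(\sigma,\tau)$. Then, in every subgradient run, $\{z_k\}$ and $\{\tilde z_k\}$ converge weakly to the same minimizer of $f$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:energy} holds for all large $k$. Dividing it by $\lambda_k$ gives
\[
 \frac{V_k}{\lambda_k}+\beta F_k\le\frac{V_{k-1}}{\lambda_{k-1}}+\beta F_{k-1}-\frac1{\lambda_k}\Big[cN_k-\Big(1-\frac{\lambda_k}{\lambda_{k-1}}\Big)V_{k-1}\Big].
\]
Since $V_{k-1}$ is at most a constant times $N_k$ and $\lambda_k/\lambda_{k-1}\to1$, the bracket is eventually at least $cN_k/2$. As $V_k,F_k\ge0$ and $\lambda_k\le\overline\lambda$, we conclude that $\sum_kN_k<\infty$. Proposition \ref{pr:AM}(a) gives the weak convergence of $\{z_k\}$ to a minimizer. Finally, $\tilde z_k-z_k=\tau u_k-p_k\to0$.
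\end{proof}

\begin{theorem}[failure at and above the critical inertia]\label{th:div}
Let $\HH=\R^2$, and prescribe any sequences $\{\alpha_k\}$ and $\{\lambda_k\}$ satisfying Assumption \emph{\textbf{(B)}}.
\begin{itemize}
\item[\emph{(a)}] If $\alpha_k\equiv\alpha\ge\alpha^*$, then for $f=L\norm\cdot$ with $L$ large there is a run with $\varepsilon_k\equiv0$ in which $\{z_k\}$ does not converge.
\item[\emph{(b)}] If $\alpha>\alpha^*$, then for $f=\frac L2\norm\cdot^2$ with $L$ large there is a run with $\varepsilon_k\equiv0$ in which
\[
 \limsup_{k\to\infty}\norm{z_k}^{1/k}>1\qquad\text{and}\qquad\limsup_{k\to\infty}\norm{\tilde z_k}^{1/k}>1.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\C$ and start from $z_0=z_{-1}=1$. Given complex numbers $\mu_k$, we set
\begin{equation}\label{eq:mu}
 \nu_k:=\frac{1-\mu_k}{\tau},\qquad \lambda_kv_k:=\nu_kw_{k-1},\qquad\text{so that}\qquad z_k=\mu_kw_{k-1}.
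\end{equation}

(a) By Proposition \ref{pr:shape}(a), $Q_\alpha(s)\le0$ for some $s\in\,]0,4]$. By \eqref{eq:QP}, there is $x\ne1$ on the unit circle such that $\mu:=1/P(x)$ satisfies $|\mu-(1-\tau)|\le\sigma\tau$. Take $\mu_k\equiv\mu$ and $\tilde z_k\equiv0$. Then $|\nu_k-1|\le\sigma$, which gives \eqref{eq:err}.

The recursion for $z_k$ has characteristic roots $1/x$ and $\zeta:=\alpha\mu x$. Therefore
\begin{equation}\label{eq:roots}
 z_k-\zeta z_{k-1}=(1-\zeta)x^{-k}\qquad\forall k\ge0.
\end{equation}
Since $|\zeta|<1$ and $x\ne1$, the sequence $\{z_k\}$ is bounded and does not converge. The sequence $\{v_k\}$ is also bounded, so $v_k\in\partial f(0)$ for all $k$ if $L$ is large.

(b) Now $Q_\alpha$ is negative somewhere on $[0,4]$. By \eqref{eq:QP} and continuity, there exist $\sigma'\in\,]0,\sigma[$ and $x$ with $0<|x|<1$ such that
\[
 1/P(x)\in\mathbb D:=\{\mu\in\C\mid|\mu-(1-\tau)|<\sigma'\tau\}.
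\]
Let $L\ge4/[\underline\lambda(\sigma-\sigma')]$ and put $\tilde z_k:=v_k/L$, so that $v_k=\nabla f(\tilde z_k)$. If $\mu_k\in\mathbb D$, then $|\nu_k-1|<\sigma'$ and
\[
 \Big|\nu_k-1+\frac{\nu_k}{\lambda_kL}\Big|\le\sigma'+\frac2{\underline\lambda L}\le\sigma-\frac2{\underline\lambda L}\le\sigma\Big|1-\frac{\nu_k}{\lambda_kL}\Big|.
\]
This gives \eqref{eq:err}. Hence every sequence $\{\mu_k\}$ in $\mathbb D$ defines a run.

Choose $K\ge1$ so that
\[
 \mu_k:=\big[(1+\alpha_{k-1})x-\alpha_{k-1}x^2\big]^{-1}\in\mathbb D\qquad\forall k>K.
\]
Then $\{x^{-k}\}$ solves the linear recursion in \eqref{eq:mu} for $k>K$. Choose $\mu_1,\dots,\mu_{K-1}\in\mathbb D$ so that $z_k\ne0$ and $w_k\ne0$ for $0\le k<K$; this excludes at most two values at each step. Two distinct choices of $\mu_K\in\mathbb D$ now give linearly independent pairs $(z_K,z_{K-1})\in\C^2$. Thus $\{x^{-k}\}_{k\ge K-1}$ is a linear combination of the two resulting sequences, and one of them satisfies $\limsup_k|x|^k|z_k|>0$. Since $|\mu_k|\le1$ and $|\nu_k|\ge1-\sigma$, we also have $|\tilde z_k|\ge(1-\sigma)|z_k|/(\overline\lambda L)$.
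\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] The examples embed in any $\HH$ of dimension at least two. For constant inertia and stepsizes as in Assumption \textbf{(B)}, the condition $\alpha<\alpha^*$ is therefore necessary and sufficient for $\{z_k\}$ to converge weakly in all subgradient runs on all problems \eqref{eq:prob}.
\item[(ii)] Theorem \ref{th:conv} covers the nondecreasing sequences $\{\alpha_k\}$ of \cite{AM}, with any upper bound below $\alpha^*$. It asks more of the stepsizes than \cite{AM} does, and some such hypothesis is needed. Take $\sigma=0$, $\tau=1$, $f(z)=z^2/2$ and $1/2<\alpha<\alpha^*=1$. In the limiting case of one step with $\lambda=\infty$ followed by $n$ steps with $\lambda=0$, the map on $(z_k,z_{k-1})$ has the eigenvalue $-(\alpha+\dots+\alpha^n)$. This is less than $-1$ for large $n$, so nearby periodic positive stepsizes are unstable.
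\end{itemize}

The energy inequality also gives nonasymptotic estimates.

\begin{theorem}[global $\mathcal O(1/k)$ last-iterate and pointwise rates]\label{th:rate}
Let $\alpha_k\equiv\alpha<\alpha^*(\sigma,\tau)$ and $\lambda_k\equiv\lambda$. There is $C=C(\alpha,\sigma,\tau)$ such that every subgradient run has the following properties.
\begin{itemize}
\item[\emph{(a)}] $f(\tilde z_k)-f_*\le Cd_0^2/(\lambda k)$ for all $k\ge1$, and $k\,(f(\tilde z_k)-f_*)\to0$.
\item[\emph{(b)}] For each $k\ge1$, some $i\in\{1,\dots,k\}$ satisfies
\[
 v_i\in\partial_{\varepsilon_i}f(\tilde z_i),\qquad \norm{v_i}\le\frac{Cd_0}{\lambda k},\qquad \varepsilon_i\le\frac{Cd_0^2}{\lambda k^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The constant $C$ may change from line to line. Put $H_k:=V_k+\beta\lambda F_k\ge0$. By \eqref{eq:energy},
\begin{equation}\label{eq:H}
 cN_k\le H_{k-1}-H_k\qquad\forall k\ge1.
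\end{equation}
Since $H_0=V(0,z_0-z^*)\le Cd_0^2$, we get $\sum_kN_k\le Cd_0^2$, and hence $\sum_kV_k\le Cd_0^2$. As $f(\tilde z_k)-f_*\le\varepsilon_k+\inner{v_k}{\tilde z_k-z^*}$, Proposition \ref{pr:AM}(b) yields
\[
 \lambda\sum_{k\ge1}\big(f(\tilde z_k)-f_*\big)\le Cd_0^2.
\]
The same bound holds for $\lambda\sum_kF_k$, because $F_0=0$ and $F_k\le bF_{k-1}+(1-b)(f(\tilde z_k)-f_*)$. Consequently $\sum_{k\ge0}H_k\le Cd_0^2$. Since $\{H_k\}$ is nonincreasing, $kH_{k-1}\le Cd_0^2$ and $kH_{k-1}\to0$.

Recall that $\tilde z_k-\bar z_{k-1}=g_{k-1}+\alpha\delta_{k-1}-p_k$ and $2\lambda\varepsilon_k\le\norm{p_k}^2$. Thus
\[
 \lambda\big(f(\tilde z_k)-f_*\big)\le\lambda F_{k-1}+\inner{u_k}{\tilde z_k-\bar z_{k-1}}+\lambda\varepsilon_k\le\lambda F_{k-1}+CN_k\le CH_{k-1},
\]
which proves (a). Multiplying \eqref{eq:H} by $k$ and summing gives $c\sum_kkN_k\le\sum_{k\ge0}H_k\le Cd_0^2$. Hence $\min_{i\le k}N_i\le Cd_0^2/k^2$, which proves (b).
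\end{proof}

\noindent\textbf{Remarks.}
\begin{itemize}
\item[(i)] The bounds corresponding to (b) in \cite[Theorem 2.7]{AM}, which hold for general monotone operators under \eqref{eq:q}, have orders $1/\sqrt k$ and $1/k$.
\item[(ii)] Let $f=f_1+f_2$, where $f_1$ is convex with an $L$-Lipschitz gradient on $\HH$ and $f_2$ is proper, convex and lower semicontinuous. The inertial Tseng method \cite[Algorithm 3]{AM} with stepsize $\lambda<1/L$ generates runs with $\varepsilon_k\equiv0$ and $\sigma=\lambda L$ \cite[Proposition 3.1]{AM}. Theorems \ref{th:conv} and \ref{th:rate} therefore apply to it. In particular, it needs no relaxation if $\lambda L(1+2\alpha)<1$. We do not claim necessity for this special instance.
\end{itemize}

\section{On runs with $\varepsilon$-enlargements}\label{sec:enl}

If only $v_k\in T^{\varepsilon_k}(\tilde z_k)$ is known, the $\varepsilon$-subgradient inequality at $\tilde z_k$ is lost. Our energy, however, evaluates $f$ strictly between $\bar z_{k-1}$ and $\tilde z_k$, where a substitute is available.

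\begin{lemma}\label{lm:log}
If $v\in T^\varepsilon(\tilde z)$, $z\in\dom f$ and $b\in\,]0,1[$, then
\[
 f\big(bz+(1-b)\tilde z\big)\le f(z)+(1-b)\inner{v}{\tilde z-z}+\varepsilon\log(1/b).
\]
\end{lemma}

\begin{proof}
Let $\phi:=f-\inner v\cdot$, and let $\phi_\rho$ be its Moreau envelope with parameter $\rho>0$. This function is continuously differentiable and tends pointwise to $\phi$ as $\rho\downarrow0$. For any $w\in\HH$, the gradient $n:=\nabla\phi_\rho(w)$ satisfies $v+n\in T(w-\rho n)$. The definition of $T^\varepsilon$ then gives
\[
 \inner{n}{w-\tilde z}\ge\rho\norm n^2-\varepsilon\ge-\varepsilon.
\]
It follows that $\theta\mapsto\phi_\rho(\tilde z+\theta(z-\tilde z))$ has derivative at least $-\varepsilon/\theta$ for $\theta>0$. Integrate over $[b,1]$ and let $\rho\downarrow0$.
\end{proof}

\begin{theorem}[weak convergence of all runs]\label{th:enl}
Suppose that Assumption \emph{\textbf{(B)}} holds with $\alpha<\alpha^*(\sigma,\tau)$, and that
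\begin{equation}\label{eq:extra}
 \tau=1,\qquad\text{or}\qquad\alpha\le1/2,\qquad\text{or}\qquad\sigma\ge4/5.
\end{equation}
Then, in every run of Algorithm 1, $\{z_k\}$ and $\{\tilde z_k\}$ converge weakly to the same minimizer of $f$.
\end{theorem}

\begin{proof}
By Lemma \ref{lm:sqrt}, we can choose $(b,m)$ in Lemma \ref{lm:mult} with $m\le\sqrt b$. Then
\[
 \log(1/b)\le\frac{1-b}{\sqrt b}\le\frac{1-b}{m},
\]
so Lemma \ref{lm:log} gives \eqref{eq:desc} for every run. This is the only property of subgradient runs used in the proof of Theorem \ref{th:conv}.
\end{proof}

By Theorem \ref{th:div}, the threshold $\alpha^*$ is thus exact for all runs under \eqref{eq:extra}. This includes the settings $\alpha\le1/3$ and $\sigma=0.99$ emphasized in \cite{AM}. The next result shows that \eqref{eq:extra} cannot simply be deleted.

\begin{proposition}[the two enlargements have different thresholds]\label{pr:sep}
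Suppose that $t/2<\sigma^2\le t(1-t)$; for instance, take $\sigma=2/5$ and $\tau=1/3$. Then $\alpha^*=1$. Nevertheless, for every $\alpha<1$ close enough to $1$, there is $L>0$ such that Algorithm 1 has an unbounded run on $f=\frac L2\norm\cdot^2$ in $\R^2$, with $\alpha_k\equiv\alpha$ and $\lambda_k\equiv1$.
\end{proposition}

\begin{proof}
The hypothesis forces $t<1/2$, so $\alpha^*=1$ by Proposition \ref{pr:shape}(c). Put
\[
 W:=1-t+\frac{t}{(1-x)(1-\alpha x)}.
\]
For $\alpha=1$ and $x\neq1$ on the unit circle, write $(1-x)^{-1}=\frac12+i\theta$ with $\theta\in\R$. Then $W=1-\frac34t-t\theta^2+it\theta$, and $|W|+\re W\to t/2$ as $\theta\to\infty$. By continuity, we can fix $x$ with $0<|x|<1$ such that, for all $\alpha$ near $1$,
\[
 P(x)\ne0,\qquad W\ne0,\qquad |W|+\re W<\sigma^2.
\]

Start from $z_0=z_{-1}=1$ and use \eqref{eq:mu} with $\mu_k\equiv\mu:=1/P(x)$. Note that $\mu\ne1$. Set
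\[
 \tilde z_k:=w_{k-1}-\frac{v_k}{\kappa}=-\frac{W}{\kappa}v_k,\qquad L:=\frac\kappa{|W|},\qquad
 \varepsilon_k:=\frac{|v_k-L\tilde z_k|^2}{4L}=\frac{|W|+\re W}{2\kappa}|v_k|^2.
\]
The minimum of $\inner{\tilde z_k-z'}{v_k-Lz'}$ over $z'$ equals $-\varepsilon_k$, so $v_k\in T^{\varepsilon_k}(\tilde z_k)$. For this $\tilde z_k$, condition \eqref{eq:err} reduces to $2\kappa\varepsilon_k\le\sigma^2|v_k|^2$, which holds. Finally, \eqref{eq:roots} is valid, and $\zeta\ne1$ because $1$ is a characteristic root only if $\mu=1$. Since $|x|<1$, the sequence $\{z_k\}$ is unbounded.
\end{proof}

\section{Concluding remarks}\label{sec:cr}

For convex minimization with $\varepsilon$-subgradients and slowly varying stepsizes, the polynomial $Q_\alpha$ decides the convergence of the inertial under-relaxed HPE method. Multiples of $\norm\cdot^2$ in the plane already determine the critical inertia for all convex functions on all Hilbert spaces. Two matters are not settled here. One is the exact region for $\varepsilon$-enlargements when $\tau<1$, $\alpha>1/2$ and $\sigma<4/5$, which by Proposition \ref{pr:sep} is smaller than the region for subgradient runs. The other is the best constant in Theorem \ref{th:rate} and its behavior as $\alpha\uparrow\alpha^*$.

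\appendix
\section{Auxiliary results}

We use the strict discrete-time form of the following classical result, which requires no controllability assumption; see \cite[Theorem 2]{Ran}.

\begin{lemma}[Kalman--Yakubovich--Popov]\label{lm:kyp}
Let $A\in\R^{n\times n}$ have no eigenvalue on the unit circle, let $B\in\R^{n\times l}$, and let $\mathcal S$ be a real quadratic form on $\R^n\times\R^l$. Suppose that the Hermitian extension of $\mathcal S$ is negative at every $(\xi,\omega)\in\C^n\times\C^l$ such that $\omega\ne0$ and $\xi=x(A\xi+B\omega)$ for some $x$ with $|x|=1$. Then there is a real quadratic form $V$ on $\R^n$ such that
\[
 (\xi,\omega)\mapsto V(A\xi+B\omega)-V(\xi)+\mathcal S(\xi,\omega)
\]
is negative definite.
\end{lemma}

\begin{lemma}\label{lm:sqrt}
If $\alpha<\alpha^*$ and \eqref{eq:extra} holds, the pair in Lemma \ref{lm:mult} can be chosen with $m\le\sqrt b$.
\end{lemma}

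\begin{proof}
We keep the notation of the proof of Lemma \ref{lm:mult}. By \eqref{eq:bm}, the goal is
\begin{equation}\label{eq:goal}
 \Sigma^4\le X_0^2-Y_0^2.
\end{equation}
For a choice of the form $\Sigma=X_0=X(4)$, $Y_0=yX(4)$, this reads $X(4)^2+y^2\le1$.

Suppose first that $\tau=1$ and $\alpha>1/2$. We make a choice of this form with $y:=2\alpha/(1+2\alpha)$. Proposition \ref{pr:shape}(b) gives $t=1-\sigma^2>4\alpha(1+\alpha)/(1+2\alpha)^2$. Hence \eqref{eq:at4} yields
\[
 X(4)<1-y,\qquad y_1>y\,\frac{1+3\alpha}{1+\alpha}.
\]
The first inequality implies \eqref{eq:goal}. The second implies
\[
 y\Big(2-\frac y{y_1}\Big)>\frac{2\alpha(1+5\alpha)}{(1+2\alpha)(1+3\alpha)}\ge y_0,
\]
where the last step is equivalent to $(1-\alpha)(1+3\alpha)\ge0$. The identities \eqref{eq:tan4} do not depend on the sign of $R'(4)$, so \eqref{eq:psi} follows by convexity.

From now on, suppose that $\alpha\le1/2$ or $\sigma\ge4/5$. We show that the choices made in Lemma \ref{lm:mult} satisfy \eqref{eq:goal}.

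\smallskip\noindent
\emph{Case 1.} By \eqref{eq:XY}, $(1+y)X(4)\le X(4)+Y(4)\le1$. If $\alpha\le1/2$, then $y_0\le8/15$, so $y\le4/5$. If $\sigma\ge4/5$, then $X(4)>4/5$, so $y<1/4$. In both situations
\[
 X(4)^2+y^2\le(1+y)^{-2}+y^2\le1,
\]
because the middle expression is convex in $y$ and is at most $1$ at $y=0$ and $y=4/5$.

\smallskip\noindent
\emph{Case 2.} By \eqref{eq:X0Y0}, $X_0^2-Y_0^2\ge(1-\gamma)\Sigma^2$. It therefore suffices to prove
\begin{equation}\label{eq:two}
 \gamma\le\alpha h^2+\frac t4\le1-\Sigma^2.
\end{equation}
We have $\gamma-\alpha h^2=\alpha h^2(h-\alpha)/(1+\alpha-h)$, so the first inequality is clear if $h\le\alpha$. Otherwise, put
\[
 \xi:=\frac{2(h-\alpha)}{1-\alpha},\qquad \omega:=(1-\alpha)h^2\le\frac{(1-\alpha)(1+\alpha)^2}{4}<\frac13.
\]
The second identity in \eqref{eq:h} becomes $\omega=t(1+\omega-\xi)$. Since $1+\alpha-h>\alpha$,
\[
 \gamma-\alpha h^2\le h^2(h-\alpha)=\frac{\xi\omega}{2}=\frac t2\,\xi(1+\omega-\xi)\le\frac t8(1+\omega)^2<\frac t4.
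\]

For the second inequality in \eqref{eq:two}, we claim that $\alpha h^2\le3/8$. If $\alpha\le1/2$, this follows from $h<3/4$. If $\sigma\ge4/5$ and the claim were false, \eqref{eq:h} would give
\[
 \frac9{25}>1-\Sigma^2\ge t+\frac38(1-t)^2\ge\frac38,
\]
a contradiction. Using \eqref{eq:h} once more, we conclude that $1-\Sigma^2\ge\alpha h^2+t(1-2\alpha h^2)\ge\alpha h^2+t/4$.
\end{proof}

\end{document}
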